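# On Hard Thresholding with Sparse Matrices: Optimal Measurement Bounds for Every Sparsity Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dense random matrices recover all signals whose support lies in a family $\mathcal F$ from $O(\log|\mathcal F|)$ measurements. We prove that binary matrices with logarithmically many ones per column do the same, for every family $\mathcal F$. It suffices to put random signs on an expander, and the sets on which it must expand can be much smaller than the supports being recovered. The decoder is a hard thresholding method with a clipped gradient. It converges linearly, tolerates noise, and accepts approximate projections. For $K$-tree-sparse signals in $\mathbb R^N$, it uses $O(K)$ measurements and nearly linear time per iteration, whereas the usual $\ell_1$ analysis of sparse matrices requires $\Omega(K\log(N/K)/\log\log(N/K))$ measurements. We also obtain an $\ell_2/\ell_2$ guarantee. Its number of rows is optimal for every model, and its column sparsity is optimal for trees.

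**Keywords:** hard thresholding methods, model-based compressive sensing, expander graphs, Huber norm, union of subspaces.

## 1. INTRODUCTION

Let $\mathcal F$ be a family of subsets of $\{1,\dots,N\}$, each of size at most $K$, and let $\Sigma$ be the set of vectors whose support belongs to $\mathcal F$. We want to determine $x^*\in\Sigma$ from

$$u=Ax^*+n, \tag{1}$$

where $A\in\mathbb R^{M\times N}$ and $n$ is noise. Hard thresholding methods alternate a gradient step with a projection onto $\Sigma$. For dense sub-Gaussian matrices, $M=O(K+\log|\mathcal F|)$ rows give the restricted isometry property (RIP) on the model, and these methods then converge linearly [2, 3]. For subtrees of a binary tree the count is $O(K)$, against $O(K\log(N/K))$ for unstructured sparsity.

Cevher [1] identifies the projection and the application of $A$ as the two costs of such methods, and proposes schemes that lower the iteration count. His theory covers general models under the RIP. Half of his convergence experiments, however, use the adjacency matrix of an expander, which is much cheaper to apply and which that theory does not cover. This raises the question we study: *can a hard thresholding method keep both the measurement savings of a model and the low cost of a sparse matrix?*

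The existing theory points to a negative answer. Sparse matrices with few rows do not have the Euclidean RIP [4]. Expanders have an $\ell_1$ version, RIP-1 [5], which supports decoders based on medians [6, 7]. But Indyk and Razenshteyn [8] showed that RIP-1 on the tree model requires $\Theta(K\log(N/K)/\log\log(N/K))$ rows, so almost all of the saving is lost. Model-based decoders for expanders [9, 10] are subject to this bound.

Other approaches have other restrictions. Trees and graphs have approximate projections that run in nearly linear time [11, 12], but the dense matrices with $O(K)$ rows used in [11] cost $\tilde O(N+K^2)$ to apply. Euclidean bounds for sparse embeddings of unions of subspaces depend on coherence and carry logarithmic factors [13]. For one fixed signal, optimal sparse constructions are known for plain sparsity [14] and for sufficiently large blocks [15].

**Contributions:** We show that the loss comes from the choice of norm, and that the answer is positive for every model.

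- A binary matrix with $O(\log|\mathcal F|)$ rows and $O(\log(eN/K))$ ones per column allows stable recovery of all of $\Sigma$ by hard thresholding (Theorem 1 and Corollary 1). The error is measured in a norm between $\ell_1$ and $\ell_2$.
- With the same parameters, each fixed vector in $\mathbb R^N$ is recovered to within a constant times its Euclidean distance from $\Sigma$ (Theorem 2).
- Uniform recovery extends to every finite union of subspaces, without any incoherence assumption (Theorem 3).
- For the Euclidean guarantee, the number of rows is optimal for every model. At that number of rows, the column sparsity is optimal for trees and for plain sparsity (Propositions 2 and 3).

To our knowledge, this is the first scheme for tree or graph sparsity that combines an optimal number of measurements with nearly linear time when $K$ is well above $\sqrt N$.

## 2. PRELIMINARIES

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $x_S$ for the restriction of $x$ to $S$, and $\mathbb R^S$ for the vectors supported in $S$. For weights $w\ge0$, $w(S)=\sum_{j\in S}w_j$. The map $\psi_t$ clips each entry of a vector to $[-t,t]$. Logarithms are natural.

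**Models and projections:** The family $\mathcal F$ is closed under subsets and contains all singletons, and its largest member has size $K$. Hence $\log|\mathcal F|\ge\max(K\log2,\log N)$. Closing a family under subsets adds at most $K\log 2$ to the logarithm of its size.

Following [10], we allow approximate projections. Let $\mathcal F^+\supseteq\mathcal F$ be closed under subsets, and let $\alpha\ge1$. We assume two maps from weights $w\ge 0$ to $\mathcal F^+$ such that

$$\alpha\, w(\mathrm{Head}(w))\ge w(S),\qquad w(\mathrm{Tail}(w)^c)\le\alpha\, w(S^c)\qquad\text{for all }S\in\mathcal F. \tag{2}$$

The exact Euclidean projection of $\sqrt w$ onto $\Sigma$ provides both maps, with $\alpha=1$ and $\mathcal F^+=\mathcal F$.

**Signed expanders:** Consider a bipartite graph between $N$ columns, each of degree $d$, and $M$ rows. Let $\deg_S(m)$ be the number of neighbors of row $m$ in a set $S$ of columns. For an integer $1\le b\le N$, the graph is a *$(b,d,\epsilon)$-expander* if

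$$\sum_m(\deg_S(m)-1)_+\le\epsilon d|S|\qquad\text{whenever }|S|\le2b. \tag{3}$$

Equivalently, each such $S$ has at least $(1-\epsilon)d|S|$ neighbors. For every $\epsilon$ there is $C_\epsilon$ such that these graphs exist with $M\le C_\epsilon bd$ whenever $d\ge C_\epsilon\log(eN/b)$. A random graph will do [7, Ch. 13].

Throughout, $A$ is the adjacency matrix of a *fixed* $(b,d,\epsilon)$-expander with an independent uniform sign on each edge. We do not normalize its columns. For $r\in\mathbb R^M$, $\mathrm{med}(r)_j$ denotes the lower median of the $d$ numbers $A_{mj}r_m$, where $m$ ranges over the neighbors of $j$.

**The Huber norm:** Let $h(t)=t^2$ for $|t|\le1$ and $h(t)=2|t|-1$ otherwise [16]. Define

$$\Phi(x)=\sum_jh(x_j),\qquad \|x\|_{(b)}=\inf\{\tau>0:\Phi(x/\tau)\le b\}. \tag{4}$$

Since $h$ is convex and even, this is a norm, and it is monotone in the magnitudes of the entries. Roughly, it measures the $b$ largest entries in $\ell_1$ and the others in $\ell_2$. We use $\|\cdot\|_{(b)}$ for signals and $\|\cdot\|_{(db)}$ for measurements. A vector $p$ is *flat* if $\|p\|_\infty\le1$ and $\|p\|^2\le b$.

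**PROPERTY 1 (HUBER NORM).** *Let $\sigma=\|x\|_{(b)}$.*

1. *$\sigma\le\min(\|x\|/\sqrt b,\ 2\|x\|_1/b)$.*
2. *$\min(\sigma,\sigma^2)\le\Phi(x)/b\le\max(\sigma,\sigma^2)$.*
3. *If $\sigma\le1$, then $p=\psi_1(x)$ is flat, and $q=x-p$ has at most $b$ nonzero entries and $\|q\|_1\le b/2$.*
4. *If $\langle v,x\rangle\le\gamma b$ for all flat $v$ supported in $\mathrm{supp}(x)$, then $\sigma\le2\gamma$.*

**Structure of the matrix:** We need two facts about $A$. The first concerns large entries and is a version of the standard median estimate for expanders [6, 7].

**PROPERTY 2 (MEDIANS).** *Let $\epsilon\le1/8$, let $q$ have at most $b$ nonzero entries, and let $|J|\le b$. For every $\zeta\in\mathbb R^M$,*

$$\|(\mathrm{med}(Aq+\zeta)-q)_J\|_1\le24\epsilon\|q\|_1+8\|\zeta\|_1/d. \tag{5}$$

The second concerns flat vectors, whose supports can be much larger than $b$. Call a subspace $V$ *$T$-isometric* if every flat $p\in V$ satisfies

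$$\Big|\|\psi_T(Ap)\|^2-d\|p\|^2\Big|\le\frac{5db}{T^2},\qquad \|Ap-\psi_T(Ap)\|_1\le\frac{3db}{T^3}. \tag{6}$$

**PROPERTY 3 (CLIPPED ISOMETRY).** *Let $T\ge1$ and $\epsilon\le T^{-2}$. A fixed subspace of dimension $D$ fails to be $T$-isometric with probability at most $2\cdot5^D\exp(-db/(512T^6))$.*

The exponent is of order $db$, which is of order $M$ for an optimal expander. After clipping, a sparse matrix therefore concentrates as well as a dense one. All proofs are in the Appendix.

## 3. RECOVERY VIA CLIPPED GRADIENTS

**Motivation:** The least-squares gradient is a poor proxy for the error when the matrix is sparse. Consider a binary matrix with $d$ ones per column. Some row meets at least $Nd/M$ columns. If the error $e$ is the unit vector of one of them, then $A^tAe/d$ is at least $1/d$ on all the others. A model set that collects $s$ of these has spurious energy at least $s/d^2$, which can far exceed $\|e\|^2$.

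Medians remove this effect, but (5) applies only to vectors on whose support the graph expands. Expansion on sets of size $K$ forces $M\gtrsim Kd$, which is the cost we want to avoid.

**Main idea:** We use medians only for the $b\approx\log|\mathcal F|/d$ largest entries of the error. The remaining entries may collide freely, because the random signs make their contributions cancel. For a scale $\tau>0$ and a constant $T\ge10$, define

$$z=\mathrm{med}(r)-\psi_{2T\tau}(\mathrm{med}(r)),\qquad G_\tau(r)=z+\frac1dA^t\psi_{5T^2\tau}(r-Az). \tag{7}$$

Thus $z$ is a soft-thresholded median, and the second term is a gradient step with a clipped residual. Evaluating (7) takes $O(Nd)$ operations.

This construction resembles a one-step Huber estimate [17]. Minton and Price [18] exploited sign cancellation in Count-Sketch [19] for a fixed vector. Huber losses have been used in sketching [20], and a non-Euclidean RIP with a bounded residual map has been used for dense subexponential matrices [21]. What we need here is an estimate that holds uniformly over a model.

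**PROPOSITION 1.** *Let $T\ge10$ and $\epsilon\le T^{-2}$. Suppose $\|e\|_{(b)}\le\tau$ and $\|n\|_{(db)}\le\tau/T^2$. Put $J=\{j:|e_j|>\tau\}$, and let $V$ be a $T$-isometric subspace containing $e$ and $\mathbb R^J$. Then every flat $v\in V$ satisfies*

$$|\langle v,\,G_\tau(Ae+n)-e\rangle|\le150\,b\tau/T. \tag{8}$$

**Distance mapping:** Proposition 1 implies an RIP in the Huber norm. Set $T_0=400$.

**LEMMA 3.1 (DISTANCE MAPPING).** *Let $\epsilon\le T_0^{-2}$ and $J=\{j:|e_j|>\|e\|_{(b)}\}$. If some $T_0$-isometric subspace contains $e$ and $\mathbb R^J$, then*

$$T_0^{-2}\|e\|_{(b)}\le\|Ae\|_{(db)}\le3\|e\|_{(b)}. \tag{9}$$

Hence the scale $\tau$ can be read from the current residual, and the method need not know the noise level.

**The method:** As in the memoryless template of [1], Algorithm 1 enlarges the current support, takes a step on it, and prunes. The repeated use of Head follows [10]. The projections receive Huber weights in place of squared entries.

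---

**Algorithm 1** Clipped hard thresholding

**Input:** $u$, $A$, constants $T$ and $k$, and an iteration limit $I$. Start from $x=0$ and repeat at most $I$ times:

1. Set $r=u-Ax$, and stop if $r=0$. Set $\tau=2T_0^2\|r\|_{(db)}$ and $g=G_\tau(r)$.
2. Set $w_j=h(g_j/\tau)$ and $\Omega=\mathrm{supp}(x)$. Repeat $k$ times: $\Omega\leftarrow\Omega\cup\mathrm{Head}(w_{\Omega^c})$.
3. Set $y=x+g_\Omega$, $S=\mathrm{Tail}\big((h(y_j/\tau))_j\big)$, and $x^+=y_S$.
4. If $\|u-Ax^+\|_{(db)}>\frac12\|r\|_{(db)}$, stop. Otherwise set $x=x^+$.

**Output:** $\hat x=x$.

---

An iteration uses $k+1$ projections and $O(Nd+M\log M)$ other operations. The second term accounts for computing (4) by sorting.

**THEOREM 1.** *For every $\alpha\ge1$ there are constants $T,k,C$ and $\epsilon>0$ with the following property. Let $A$ be any randomly signed $(b,d,\epsilon)$-expander with*

$$bd\ge C\log|\mathcal F^+|. \tag{10}$$

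*With probability at least $1-e^{-bd/C}$, simultaneously for all $x^*\in\Sigma$, all $n$ and all $I$, Algorithm 1 returns a vector supported in $\mathcal F^+$ with*

$$\|x^*-\hat x\|_{(b)}\le C\,2^{-I}\|x^*\|_{(b)}+C\|n\|_{(db)}. \tag{11}$$

The model enters (10) only through its cardinality, and $b$ may be much smaller than $K$.

**COROLLARY 1.** *Let $\ell=\log|\mathcal F^+|$. The hypotheses of Theorem 1 can be met with $M=O(\ell)$ and $d=\Theta(\log(eN/b))=O(\log(eN/\ell))$. The measurements can be taken with a binary matrix that has $2M$ rows and exactly $d$ ones per column.*

**REMARK 1.** Ignore the term $2^{-I}$. By Property 1, outside at most $b$ coordinates the Euclidean error is at most $C\|n\|/\sqrt d$. Since the columns have norm $\sqrt d$, this matches the bound for dense matrices. For an arbitrary signal $x$, we can treat $A(x-x^*)$ as noise, of norm at most $2\|x-x^*\|_1/b$. If the members of $\mathcal F^+$ have size $O(K)$, this gives a uniform $\ell_1/\ell_1$ guarantee with factor $O(1+\sqrt{K/b})$. For trees the factor is $O(\sqrt{\log(eN/K)})$; compare [22] for dense matrices.

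## 4. EUCLIDEAN GUARANTEES VIA ONE MORE MEDIAN

**Motivation:** The bound (11) leaves up to $b$ coordinates controlled only in $\ell_1$. If the signal is fixed before the matrix is drawn, independent rows can repair these coordinates.

**Main idea:** Let $A'$ be an independent Count-Sketch matrix [19]. It consists of $d$ independent blocks of $400b$ rows, and each column has one random sign at a random position in each block. We measure $Ax$ and $A'x$, and compute $\hat x$ from $Ax$. We then add to $\hat x$ the $2b$ entries of largest magnitude of the median estimate of $x-\hat x$ formed from $A'x-A'\hat x$. Call the result $\tilde x$.

**THEOREM 2.** *Choose $b$ and $d$ as in Corollary 1, with $d/\log(eN/b)$ a sufficiently large constant. For each fixed $x\in\mathbb R^N$, with probability at least $1-e^{-cd}\ge 9/10$,*

$$\|x-\tilde x\|\le C\min_{x'\in\Sigma}\|x-x'\|+C\,2^{-I}\|x\|, \tag{12}$$

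*where $c,C>0$ depend only on $\alpha$. The combined matrix has $O(\ell)$ rows and $O(\log(eN/\ell))$ nonzero entries per column.*

## 5. ARBITRARY SUBSPACES VIA HUBER PROJECTIONS

**Motivation:** Dense random matrices work equally well in every basis, whereas RIP-1 is tied to the coordinate basis. Property 3 has no such restriction.

**Main idea:** Let $\Sigma$ now be any union of $L$ subspaces of dimension at most $K$. Replace steps 2 and 3 of Algorithm 1 by the single projection

$$x^+\in\operatorname{argmin}_{x'\in\Sigma}\ \Phi\big((x+g-x')/\tau\big). \tag{13}$$

**THEOREM 3.** *There are absolute constants $T,C$ and $\epsilon>0$ with the following property. If $bd\ge C(K+\log L)$ and $d\ge C\log(eN/b)$, then with probability at least $1-e^{-bd/C}$ the modified algorithm satisfies (11) for all $x^*\in\Sigma$, all $n$ and all $I$.*

For coordinate models, (13) is one exact Euclidean projection of a reweighted vector. For piecewise constant signals, it is a dynamic program over intervals. For other unions of subspaces it may be harder to compute than the Euclidean projection.

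## 6. OPTIMALITY AND EXAMPLES

**Lower bounds:** An *$R$-approximate scheme* for a coordinate model $\Sigma$ consists of a random real matrix and a decoder such that, for each fixed $x$, the output is within $R\min_{x'\in\Sigma}\|x-x'\|$ of $x$ with probability at least $9/10$. Theorem 2 with $I\to\infty$ gives such a scheme.

Both bounds below use the channel capacity method of Price and Woodruff [23]. The first needs a hard signal distribution inside an arbitrary model. It is related in spirit to the comparison of cardinalities with random maxima in [24].

**PROPOSITION 2.** *For every model $\mathcal F$, an $R$-approximate scheme has $M\ge c_R\log|\mathcal F|$ rows, where $c_R>0$ depends only on $R$.*

**PROPOSITION 3.** *Suppose $\mathcal F$ contains all sets of size $s\le N/16$. An $R$-approximate scheme with at most $d$ nonzero entries per column satisfies*

$$d\log\Big(2+\frac M{sd}\Big)\ge c_R\log\frac Ns. \tag{14}$$

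*In particular, $M=O(s\log(N/s))$ forces $d=\Omega(\log(N/s))$.*

Compare the bound $d=\Omega(\log(N/s)/\log(M/s))$ of Nachin [25] in the uniform setting.

**Trees:** Let $\mathcal F$ consist of the subsets of rooted $K$-node subtrees of a complete binary tree, where $N$ is large and $2\log_2N\le K\le N/2$. Then $\log|\mathcal F|=\Theta(K)$. The projections of [11] satisfy (2) with constant $\alpha$, return subtrees of size $O(K)$, and run in time $\tilde O(N)$. Each iteration of Algorithm 1 therefore takes time $\tilde O(N)$.

Any $s$ nodes have at most $s(\log_2(N/s)+3)$ ancestors, counting the nodes themselves. Proposition 3 thus applies with $s=\Theta(K/\log(N/K))$. Both parameters of Theorem 2 are therefore optimal up to constants.

*Table 1. Uniform recovery of tree-sparse signals, with $\lambda=\log(N/K)$.*

| Matrix | Rows | Nonzeros per column | Cost of applying $A$ | Error norm |
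|---|---|---|---|---|
| Sub-Gaussian [3] | $O(K)$ | dense | $O(NK)$ | $\ell_2$ |
| Structured [11] | $O(K)$ | dense | $\tilde O(N+K^2)$ | $\ell_2$ |
| Expander [6] | $O(K\lambda)$ | $O(\lambda)$ | $O(N\lambda)$ | $\ell_1$ |
| Model expander [8, 9] | $O(K\lambda/\log\lambda)$ | $O(\lambda/\log\lambda)$ | $O(N\lambda/\log\lambda)$ | $\ell_1$ |
| Signed expander (here) | $O(K)$ | $O(\lambda)$ | $O(N\lambda)$ | Huber |

**Graphs:** Consider supports with $K$ vertices and $g$ connected components in a graph of bounded degree. The projections of [12] have constant $\alpha$, return $O(K)$ vertices in $g$ components, and run in time $O(N\log^3N)$. Corollary 1 gives $M=O(K+g\log(eN/g))$, again with nearly linear time per iteration.

## 7. CONCLUSIONS

A sparse matrix needs no more rows than the dense bound $O(\log|\mathcal F|)$, whatever the model. Expansion handles the few large entries of the error, random signs handle the many small ones, and the Huber norm measures both.

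Our constants are large, and we have not tried to optimize them or to test the method numerically. The results concern the clipped step (7). They do not establish convergence of the unmodified least-squares iterations that [1] ran on expanders.

## APPENDIX A. PROOFS OF KEY RESULTS

*Proof.* [Property 1] Item 1 follows from $h(t)\le\min(t^2,2|t|)$. For item 2, $h(\lambda t)$ lies between $\lambda h(t)$ and $\lambda^2h(t)$ for all $\lambda>0$, and $\Phi(x/\sigma)=b$ when $x\ne0$. Item 3 follows from the identity $\Phi(x)=\|p\|^2+2\|q\|_1$, since $|p_j|=1$ wherever $q_j\neq0$.

For item 4, scale to $\gamma=1$ and put $p=\psi_1(x)$. If $\|p\|^2>b$, the flat vector $v=\sqrt b\,p/\|p\|$ would give $\langle v,x\rangle\ge\sqrt b\|p\|>b$. Hence $p$ is flat, and $\Phi(x)\le2\langle p,x\rangle\le2b$. Item 2 gives $\sigma\le2$. □

*Proof.* [Property 2] Write $j\sim m$ for adjacency, and define

$$\beta_m=|\zeta_m|+\sum_{j\sim m}|q_j|-\max_{j\sim m}|q_j|.$$

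Integrating (3) over the level sets of $|q|$ gives $\|\beta\|_1\le\|\zeta\|_1+\epsilon d\|q\|_1$.

Let $r=Aq+\zeta$. For $t>0$, put $J_t=\{j\in J:|\mathrm{med}(r)_j-q_j|>t\}$ and $Q_t=\{j:|q_j|>t/2\}$. Each $j\in J_t$ has at least $d/2$ edges $(j,m)$ with $|A_{mj}r_m-q_j|>t$. By (3), at most $2\epsilon d(|J_t|+|Q_t|)$ of these edges end in a row that has another neighbor in $J_t\cup Q_t$.

The remaining edges end in distinct rows. In such a row, every neighbor other than $j$ has magnitude at most $t/2$. Thus $|A_{mj}r_m-q_j|\le t/2+\beta_m$, which forces $\beta_m>t/2$. Consequently,

$$\tfrac d4|J_t|\le(\tfrac12-2\epsilon)d|J_t|\le2\epsilon d|Q_t|+|\{m:\beta_m>t/2\}|.$$

The right side integrates over $t>0$ to $4\epsilon d\|q\|_1+2\|\beta\|_1$, which proves (5). □

*Proof.* [Property 3] For flat $p\in V$, put $X_m=(Ap)_m$ and $\lambda_m=\mathbb EX_m^2=\sum_{j\sim m}p_j^2$. The rows of $A$ are independent, and $\sum_m\lambda_m=d\|p\|^2\le db$.

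*Means.* The vector $(p_j^2)_j$ lies in the polytope $\{w\in[0,1]^N:\sum_jw_j\le b\}$, whose vertices are the indicators of sets of size at most $b$. Convexity and (3) give

$$\sum_m(\lambda_m-1)_+\le\epsilon db.$$

If $\lambda_m\le2$, then $\mathbb E(X_m^2-T^2)_+\le\mathbb EX_m^4/(4T^2)\le3\lambda_m/(2T^2)$. If $\lambda_m>2$, the same expectation is at most $\lambda_m\le2(\lambda_m-1)$. Hence $\sum_m\mathbb E(X_m^2-T^2)_+\le4db/T^2$.

Let $f_1(t)=\min(t^2,T^2)$ and $f_2(t)=2T(|t|-T)_+$. Since $f_2(t)\le(t^2-T^2)_+=t^2-f_1(t)$, we obtain

$$\Big|\mathbb E\sum_mf_1(X_m)-d\|p\|^2\Big|\le\frac{4db}{T^2},\qquad\mathbb E\sum_mf_2(X_m)\le\frac{4db}{T^2}. \tag{15}$$

*Deviations.* Each $f\in\{f_1,f_2\}$ is $2T$-Lipschitz and vanishes at zero. Let $Z$ be the supremum of $|\sum_m(f(X_m)-\mathbb Ef(X_m))|$ over flat $p\in V$, and let $\sigma_m$ be independent signs.

We use two standard inequalities, valid under any convex increasing function [26, Lemma 6.3 and Theorem 4.12]. Symmetrization replaces $Z$ by $2\sup_p|\sum_m\sigma_mf(X_m)|$. Contraction removes $f$ at the cost of twice its Lipschitz constant. Thus, for $t>0$,

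$$\mathbb Ee^{tZ}\le\mathbb E\exp\Big(8Tt\sup_p|\langle p,A^t\sigma\rangle|\Big).$$

The last supremum is at most $2\sqrt b\max_v\langle v,A^t\sigma\rangle$, where $v$ ranges over a $\frac12$-net of the unit sphere of $V$ with at most $5^D$ points. The entries of $A^t\sigma$ are independent sums of $d$ independent signs, so $\mathbb Ee^{s\langle v,A^t\sigma\rangle}\le e^{s^2d/2}$. Therefore $\mathbb Ee^{tZ}\le5^D\exp(128T^2t^2db)$. Taking $t=1/(256T^4)$ gives

$$\mathbb P(Z>db/T^2)\le5^D\exp(-db/(512T^6)).$$

Apply this to $f_1$ and $f_2$, and combine with (15). □

*Proof.* [Proposition 1] Scale to $\tau=1$, and write $r=Ae+n$. By Property 1, $e=p+q$, where $p$ is flat, $q\in\mathbb R^J$, $|J|\le b$ and $\|q\|_1\le b/2$. Note that $p=e-q\in V$. The same property, with $db$ in place of $b$, gives $n=n'+n''$ with

$$\|n'\|_\infty\le1,\qquad\|n'\|\le\sqrt{db}/T^2,\qquad\|n''\|_1\le db/(2T^2).$$

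*The median step.* Put $\zeta=Ap-\psi_T(Ap)+n''$. By (6), $\|\zeta\|_1\le db/T^2$. Also $\|r-Aq-\zeta\|_\infty\le T+1$.

Let $\omega_j=|\mathrm{med}(Aq+\zeta)_j-q_j|$. By Property 2, any $b$ of the $\omega_j$ sum to at most $20b/T^2<b$. Hence fewer than $b$ of them exceed $1$, and

$$\sum_{j=1}^N(\omega_j-1)_+\le20b/T^2.$$

The median is $1$-Lipschitz in the maximum norm, so $|\mathrm{med}(r)_j-q_j|\le2T+(\omega_j-1)_+$. After soft thresholding,

$$|z_j|\le(\omega_j-1)_+\quad(j\notin J),\qquad|z_j-q_j|\le4T+(\omega_j-1)_+\quad(j\in J).$$

Define $\bar p$ by $5T\bar p=p+\psi_{4T}((q-z)_J)$. Then $\bar p\in V$. Since $|p_j|=1$ on $J$, we have $|\bar p_j|\le|p_j|$ for every $j$, so $\bar p$ is flat. We have shown that

$$e-z=5T\bar p+q',\qquad\|q'\|_1\le20b/T^2. \tag{16}$$

*Polarization.* For real $s,t$,

$$\Big|\psi_T(s)\psi_T(t)-f_1\big(\tfrac{s+t}2\big)+f_1\big(\tfrac{s-t}2\big)\Big|\le2T\big((|s|-T)_++(|t|-T)_+\big).$$

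Indeed, the left side vanishes when $s$ and $t$ are replaced by their clipped values, and $f_1$ is $2T$-Lipschitz. Sum over the rows, and apply (6) to the flat vectors $v$, $\bar p$ and $(v\pm\bar p)/2$. This gives

$$|\langle\psi_T(Av),\psi_T(A\bar p)\rangle-d\langle v,\bar p\rangle|\le22db/T^2. \tag{17}$$

*The gradient step.* Put $a=\psi_T(Av)$, $c=\psi_{5T^2}(r-Az)$ and $c_0=5T\psi_T(A\bar p)=\psi_{5T^2}(5TA\bar p)$. By (16), $|c-c_0|\le|Aq'+n''|+|n'|$ entrywise. Since $\|a\|_\infty\le T$ and $\|a\|^2\le2db$,

$$|\langle a,c-c_0\rangle|\le T(d\|q'\|_1+\|n''\|_1)+\|a\|\|n'\|\le21db/T.$$

By (6), $|\langle Av-a,c\rangle|\le15db/T$. By (17), $|\langle a,c_0\rangle-5Td\langle v,\bar p\rangle|\le110db/T$. Adding the three bounds,

$$\big|\langle v,\tfrac1dA^tc-5T\bar p\rangle\big|\le146\,b/T.$$

Finally, $G_1(r)-e=\frac1dA^tc-5T\bar p-q'$ and $|\langle v,q'\rangle|\le2b/T$. □

*Proof.* [Lemma 3.1] Scale to $\|e\|_{(b)}=1$, and write $e=p+q$ as above. Property 1 and (6) give

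$$\|Ae\|_{(db)}\le\frac{\|\psi_{T_0}(Ap)\|}{\sqrt{db}}+\frac{2\|Ap-\psi_{T_0}(Ap)\|_1+2d\|q\|_1}{db}\le3.$$

Suppose $\|Ae\|_{(db)}\le T_0^{-2}$. Apply Proposition 1 with $T=T_0$, $n=-Ae$ and $v=p$. Since $G_1(0)=0$, it gives $\langle p,e\rangle\le150b/400<b/2$. This contradicts $\langle p,e\rangle\ge\Phi(e)/2=b/2$. □

*Proof.* [Theorem 1] Set $\gamma=1/(24T_0^2)$. Choose $T\ge T_0$ and $k$ so that

$$\delta:=300/T+\sqrt{4\alpha/k}\qquad\text{satisfies}\qquad\delta+\sqrt{\alpha\delta}\le\gamma,$$

and take $\epsilon=T^{-2}$.

Let $\ell=\log|\mathcal F^+|$. There are at most $e^{(k+2)\ell}$ unions $U$ of $k+2$ members of $\mathcal F^+$, each of size at most $(k+2)\ell/\log2$. For large $C$, Property 3 and (10) show that all the subspaces $\mathbb R^U$ are both $T$-isometric and $T_0$-isometric with probability at least $1-e^{-bd/C}$. The rest of the proof is deterministic. In particular, (9) holds on each $\mathbb R^U$.

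Consider an iteration with $\|r\|_{(db)}\ge T^2\|n\|_{(db)}$, and put $e=x^*-x$. By (9),

$$\|e\|_{(b)}\le T_0^2(\|r\|_{(db)}+\|n\|_{(db)})\le\tau,$$

and also $\|n\|_{(db)}\le\tau/T^2$. Scale to $\tau=1$. Let $S^*=\mathrm{supp}(x^*)$ and $U=\Omega\cup S^*$, with $\Omega$ taken at the end of step 2. Proposition 1 and Property 1(4) give

$$\|(g-e)_U\|_{(b)}\le300/T.$$

Hence $\|g_U\|_{(b)}\le2$, and so $w(U)\le4b$.

Each call to Head adds weight at least $w(S^*\setminus\Omega)/\alpha$. Therefore $w(S^*\setminus\Omega)\le4\alpha b/k$, and Property 1(2) gives $\|g_{S^*\setminus\Omega}\|_{(b)}\le\sqrt{4\alpha/k}$. Since $y-x^*=(g-e)_U-g_{S^*\setminus\Omega}$, we obtain $\|y-x^*\|_{(b)}\le\delta$.

The guarantee for Tail now gives

$$\Phi(y_{S^c})\le\alpha\Phi(y_{(S^*)^c})\le\alpha\Phi(y-x^*)\le\alpha\delta b.$$

Thus $\|y-x^+\|_{(b)}\le\sqrt{\alpha\delta}$. Restoring the scale,

$$\|x^+-x^*\|_{(b)}\le\gamma\tau. \tag{18}$$

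By (9), $\|u-Ax^+\|_{(db)}\le3\gamma\tau+\|n\|_{(db)}\le\frac12\|r\|_{(db)}$, so the step is accepted.

The algorithm can therefore stop early only when $\|r\|_{(db)}\le T^2\|n\|_{(db)}$. Its output satisfies

$$\|u-A\hat x\|_{(db)}\le\max\big(2^{-I}\|u\|_{(db)},\,T^2\|n\|_{(db)}\big).$$

Applying (9) to $x^*-\hat x$ and to $x^*$ proves (11). □

*Proof.* [Corollary 1] We have $\log N\le\ell\le N$. Let $b$ be the smallest integer with $b\lambda\ge\ell$, where $\lambda=\log(eN/b)$. Minimality gives $b\lambda=O(\ell)$. Also $\lambda\le\log(eN/\ell)+\log\lambda$, so $\lambda\le2\log(eN/\ell)$. Take $d=\lceil C'\lambda\rceil$ with $C'$ large, and an expander with $M\le C_\epsilon bd$.

For the binary version, split each row of $A$ into its positive and negative parts. Subtracting the two measurements recovers the signed measurement and at most doubles the norm of the noise. □

*Proof.* [Theorem 2] Let $x^*$ be a nearest point of $\Sigma$ to $x$. For a fixed unit vector $y$, the entries of $Ay$ are independent weighted sums of signs, with variances $\lambda_m\le1$ that sum to $d$. Hence

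$$\mathbb Ee^{\|Ay\|^2/4}\le\prod_m(1-\lambda_m/2)^{-1/2}\le e^{d/2}.$$

So $\|A(x-x^*)\|^2\le6d\|x-x^*\|^2$ except with probability $e^{-d}$. By Theorem 1 and Property 1(1), the error $e=x-\hat x$ then satisfies

$$\sqrt b\,\|e\|_{(b)}\le C\|x-x^*\|+C2^{-I}\|x\|.$$

It remains to show that $\|x-\tilde x\|\le5\sqrt b\,\|e\|_{(b)}$.

Condition on $A$, scale to $\|e\|_{(b)}=1$, and write $e=p+q$ as before. In each block of $A'$, the estimate of $e_j$ has expected absolute error at most

$$\frac{\|p\|}{\sqrt{400b}}+\frac{\|q\|_1}{400b}\le\frac1{16}.$$

Let $\mu_j$ be the median over the blocks. For $t\ge1$,

$$\mathbb P(|\mu_j-e_j|>t)\le2^d(16t)^{-d/2}=2^{-d}t^{-d/2}.$$

Put $W=\{j:|\mu_j-e_j|>1\}$. For $d\ge6$, integration gives $\mathbb E\|(\mu-e)_W\|^2\le3N2^{-d}$. Except with probability $3N2^{-d}/b$, we therefore have $\|(\mu-e)_W\|^2\le b$, and hence $|W|\le b$.

On this event at most $2b$ entries of $\mu$ exceed $2$ in magnitude, so every discarded entry has $|\mu_j|\le2$. A discarded $j\notin W$ has $|e_j|\le3$, and hence $|e_j|\le3|p_j|$. A discarded $j\in W$ has $|e_j|\le3|\mu_j-e_j|$. The retained entries contribute squared error at most $3b$. The total is at most $9b+9b+3b<25b$.

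The three failure probabilities sum to at most $e^{-cd}$ when $d/\log(eN/b)$ is large. □

*Proof.* [Theorem 3] Consider the subspaces $V_1+V_2+V_3+\mathbb R^J$, where the $V_i$ are model subspaces and $|J|\le2b$. There are at most $L^3(eN/b)^{2b}$ of them, each of dimension at most $3K+2b$. Take $T\ge T_0$ and $\epsilon=T^{-2}$. For large $C$, Property 3 makes all of them $T$-isometric and $T_0$-isometric with the stated probability. Thus (9) holds for all differences of model vectors. As in Theorem 1, it suffices to prove (18) when $\tau=1$, $\|e\|_{(b)}\le1$ and $\|n\|_{(db)}\le T^{-2}$.

Let $V$ be the sum of three model subspaces containing $x^*$, $x$ and $x^+$. Put $\xi=g-e$ and $\delta=150/T$. Proposition 1 gives $|\langle v,\xi\rangle|\le\delta b$ for every flat $v\in V+\mathbb R^{J'}$ with $|J'|\le b$. Taking $v$ to be the sign pattern of the $b$ largest entries of $\xi$ shows that

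$$\xi=\xi'+\xi'',\qquad\|\xi'\|_\infty\le\delta,\qquad\|\xi''\|_1\le\delta b.$$

Let $f=x^+-x^*$ and $\sigma=\|f\|_{(b)}$, and write $f=\sigma(p+q)$ by Property 1(3). Since $p\in V+\mathbb R^{\mathrm{supp}(q)}$,

$$\langle f,\xi'\rangle\le\sigma\big(|\langle p,\xi\rangle|+\|\xi''\|_1+\delta\|q\|_1\big)\le3\sigma\delta b.$$

By (13), $\Phi(\xi-f)\le\Phi(\xi)$. Since $h$ is $2$-Lipschitz, $\Phi(\xi'-f)\le\Phi(\xi')+4\delta b$.

For $|s|\le\frac12$, the convex function $h$ has second derivative $2$ within distance $\frac12$ of $s$. Hence

$$h(s-t)-h(s)+2st\ge h(2t)/4\ge h(t)/2.$$

Summing over the coordinates gives $\Phi(f)/2\le(6\sigma+4)\delta b$. By Property 1(2), $\min(\sigma,\sigma^2)\le(12\sigma+8)\delta$. For $\delta<1/20$ this implies $\sigma\le\sqrt{20\delta}$, which is at most $\gamma$ when $T$ is large. □

*Proof.* [Proposition 2] Put $\ell=\log|\mathcal F|$. The scheme recovers a Gaussian vector on a $K$-element support exactly with positive probability, so $M\ge K$. We may therefore assume $\ell\ge20K$.

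*A signal distribution.* Draw $S$ uniformly from $\mathcal F$, and define

$$\pi_j=\mathbb P\big(j\in S\mid S\cap\{1,\dots,j-1\}\big),\qquad\mu_j=\sqrt{2\log(1/\pi_j)},\qquad\theta_j=\mu_j\mathbf 1\{j\in S\}.$$

Indices with $\pi_j=0$ contribute nothing below. We have $\theta\in\Sigma$. Also $\|\theta\|^2\le2\ell$, because $\prod_{j\in S}\pi_j\ge e^{-\ell}$.

Let $Y=\theta+Z$, with $Z$ standard Gaussian and independent of everything else. Given the earlier memberships, predict the event $j\in S$ with odds $\Lambda_j=\pi_j\exp(\mu_jY_j-\mu_j^2/2)$. If $j\in S$, then $\Lambda_j=e^{\mu_jZ_j}$, and the expected logarithmic loss is at most $1+\mu_j$. If $j\notin S$, it is at most $\mathbb E\Lambda_j=\pi_j$. The chain rule for entropy gives

$$H(S\mid Y)\le\sum_j\mathbb E\,\pi_j(2+\mu_j)=2\mathbb E|S|+\mathbb E\|\theta\|_1\le2K+\sqrt{2K\ell}\le\ell/2.$$

So the mutual information satisfies $\mathsf I(S;Y)\ge\ell/2$.

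*The reduction.* Put $\nu=1/(200(R+1)^2)$ and $x=\theta+\eta$, where $\eta\sim\mathcal N(0,\nu\,\mathbb E\theta\theta^t)$ is independent. Fix the randomness of the scheme so that it succeeds with probability at least $9/10$ on this distribution. Call its matrix $B$ and its output $\hat x$. The Gaussian capacity bound gives

$$\mathsf I(S;\hat x)\le\mathsf I(S;Bx)\le\tfrac M2\log(1+1/\nu).$$

Let $F$ be the indicator of $\|\hat x-\theta\|^2\le\ell/10$. On success $\|\hat x-\theta\|\le(R+1)\|\eta\|$, so Markov's inequality gives $\mathbb P(F=1)\ge4/5$. Conditioning on $(\hat x,F)$, we obtain

$$\frac\ell2\le\mathsf I(S;Y)\le\mathsf I(S;\hat x)+\log2+\tfrac12\mathbb E\|\theta-F\hat x\|^2\le\mathsf I(S;\hat x)+\log2+\frac\ell4.$$

Since $\ell\ge20$, it follows that $\mathsf I(S;\hat x)\ge\ell/5$. □

*Proof.* [Proposition 3] Keep only $s$ disjoint blocks of $N'=\lfloor N/s\rfloor\ge16$ coordinates. Let $\theta$ have one random sign at a uniform position in each block, so that $\mathbb E\theta\theta^t$ is $1/N'$ times the identity. Define $\nu,\eta,x,B$ and $\hat x$ as in the previous proof.

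With probability at least $4/5$, $\|\hat x-\theta\|^2\le s/8$. Guess the position in each block from the entry of $\hat x$ of largest magnitude. A wrong guess requires squared error at least $1/2$ in that block, so the expected fraction of wrong guesses is below $1/2$. Fano's inequality and the independence of the blocks give

$$\mathsf I(\theta;Bx)\ge s(\tfrac12\log N'-\log2)\ge\tfrac s4\log N'.$$

Let $t=\min(sd,M)$. Let $\mathcal R$ be a set of $t$ rows, determined by $\theta$, that contains $\mathrm{supp}(B\theta)$. Its entropy is at most $t\log(eM/t)$.

Let $P$ be the orthogonal projection onto the row space of $B$. Observing $Bx$ is equivalent to observing $P\theta+P\eta$, where the noise is isotropic on the row space with variance $\nu/N'$. Given $\mathcal R$, the vector $P\theta$ lies in a known subspace of dimension at most $t$. Moreover, $\mathbb E\|P\theta\|^2\le M/N'$. The capacity bound and Jensen's inequality yield

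$$\mathsf I(\theta;Bx)\le t\log\frac{eM}t+\frac t2\log\Big(1+\frac M{\nu t}\Big)\le C_R\,sd\log\Big(2+\frac M{sd}\Big).$$

The two bounds on the mutual information prove (14). The last assertion follows because $a\log(2+C/a)\to0$ as $a\to0$, applied to $a=d/\log(N/s)$. □
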